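# A Near-Linear Time Bicriteria Approximation Scheme for Nonuniform Sparse Approximation with the Haar Basis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In nonuniform sparse approximation, each point of a signal of length $N$ has an importance. The goal is to choose $B$ Haar vectors, and coefficients for them, that minimize the squared error weighted by importance. The known approximation scheme for this problem slows down polynomially with the ratio of the largest importance to the smallest, and it does not allow zero importances.

We remove this dependence at the price of a small fraction of extra terms. For every fixed $\varepsilon>0$, a deterministic algorithm finds a representation with at most $(1+\varepsilon)B$ terms whose error is at most $1+\varepsilon$ times the best $B$-term error. For integer signals and nonnegative integer importances of magnitude at most $U$, it uses $N\log^{O(1)}N\cdot\log\log(NU)$ arithmetic operations, square roots included. The result holds for every $B$ and in every fixed dimension. Unless P = NP, no polynomial time algorithm attains any finite ratio without extra terms.

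The method also gives a near-linear time $(1+\varepsilon)$-approximation for the fewest Haar terms that meet prescribed pointwise error bounds. Those bounds are met exactly.

## 1 Introduction

A sparse approximation of a signal $\mathbf A\in\mathbb R^N$ is a linear combination $\mathbf R$ of a few vectors from a dictionary. In the nonuniform theory introduced by Muthukrishnan [8], each point $i$ carries an *importance* $\pi[i]\ge0$, and $\mathbf R$ is judged by

$$\mathrm{err}_\pi(\mathbf R)=\sum_i\pi[i]\,(\mathbf R[i]-\mathbf A[i])^2 .$$

For the Haar dictionary, the basic problem is the following.

**Problem 1** *Given $\mathbf A$, $\pi$ and an integer $B\ge 1$, find $\mathbf R$ with at most $B$ nonzero Haar coefficients that minimizes $\mathrm{err}_\pi(\mathbf R)$. Denote the minimum by $\mathrm{OPT}_B$.*

When $\pi$ is constant, it suffices to keep the $B$ largest coefficients of $\mathbf A$ in the orthonormal Haar basis. For general $\pi$, Muthukrishnan solved the *restricted* variant, in which every retained coefficient must equal that of $\mathbf A$, in time $O(N^2B/\log B)$. He left Problem 1 open [8, Problem 6]. He also asked for near-linear time approximations to the restricted variant [8, Problem 9], for algorithms in two dimensions, and for an account of how the structure of $\pi$ governs the complexity.

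Guha and Harb [4] gave a scheme for Problem 1 that uses $B$ terms and has error within a factor $1+\varepsilon$ of the optimum. Its running time grows polynomially with $\max\pi/\min\pi$, so it gives no guarantee if even one point has importance zero.

We show that near-linear time suffices for every $\pi$ once $\varepsilon B$ extra terms are allowed. Throughout, the dimension $d$ is fixed and hidden constants may depend on it. Time is the number of unit-cost real arithmetic operations, comparisons and square roots. For $0<\varepsilon\le1$, put

$$T(N,\varepsilon)=2^{O(\varepsilon^{-2}\log^3(2/\varepsilon))}\,N\log^{O(1)}N,$$

where the exponent of $\log N$ does not depend on $\varepsilon$. Our results are as follows.

1. For integer $\mathbf A$ and $\pi$ of magnitude at most $U\ge2$, we find $\mathbf R$ with at most $(1+\varepsilon)B$ terms and error at most $(1+\varepsilon)\mathrm{OPT}_B$ in time $T(N,\varepsilon)\log\log(NU)$ (Theorem 2).

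2. For the dual problem, in which some points have error tolerances and the rest are unconstrained, we approximate the minimum number of terms within $1+\varepsilon$ in time $T(N,\varepsilon)$ (Theorem 3). No tolerance is exceeded. The best previous ratio that we know of is $\log N$, for a uniform tolerance in one dimension [9].

3. Both results follow from one algorithm for arbitrary convex losses on a bounded range, given an oracle for their sublevel sets (Theorem 1).

A short reduction (Proposition 1) explains the form of these guarantees. Extra terms are necessary unless P = NP. Under the Exponential Time Hypothesis, so is exponential dependence on $1/\varepsilon$.

Our coefficients are unrestricted, so our output need not be feasible for the restricted variant. Its error is within $1+\varepsilon$ of the restricted optimum as well, and it is decoded by the ordinary Haar transform without knowledge of $\pi$.

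A dyadic block interacts with the rest of a representation only through its mean. The scheme of [4] rounds these means to a grid, whose size depends on $\pi$. We never round a mean. Instead we store intervals of attainable means. Exponentially many intervals may be needed, but we show that a few extra terms fill the gaps between them. There are two mechanisms. Where many parts are averaged, the Shapley–Folkman argument fills the gaps. Where a wavelet is omitted, restoring it fills them. Together they reduce the number of intervals at height $h$ to $2^{O_\varepsilon(\log^3h)}$. Only a $2^{-dh}$ fraction of the blocks have that height, so the total work is near-linear.

Section 2 gives definitions and earlier work. Section 3 contains the algorithm. Section 4 treats the dual problem and the lower bound, and Section 5 lists open problems.

## 2 Background on Wavelets

### 2.1 The Haar basis

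Let $q=2^d$. The domain is a $d$-dimensional grid of side $2^L$, with $N=q^L$ points and $L\ge1$. Its dyadic cubes are the *nodes* of a complete $q$-ary tree whose leaves are the points. A node $u$ of height $h\ge 1$ has $|u|=q^h$ points and children $u_1,\dots,u_q$. The reader may take $q=2$.

**Definition 1** *Let $\sigma_1,\dots,\sigma_{q-1}\in\{\pm1\}^q$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $q$. The wavelet $\psi_{u,j}$ equals $\sigma_j(c)$ on $u_c$ and vanishes outside $u$. The Haar basis consists of the wavelets and the constant vector.*

For $d=1$ this is the basis of [5, 8], up to scaling. For $d\ge2$ it is the usual nonstandard, or isotropic, Haar basis.

For a vector $X$ defined on a node $z$, let $\mu_z(X)$ be its mean on $z$. Let $k_z(X)$ count its nonzero coefficients on wavelets supported in $z$. The coefficient of $\psi_{z,j}$ vanishes exactly when

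$$\sum_c\sigma_j(c)\,\mu_{z_c}(X)=0. \tag{1}$$

The number of terms of $\mathbf R$ is $k_{\rm root}(\mathbf R)$, plus one if its mean is nonzero.

Suppose that a node is partitioned into smaller nodes by $m$ splits. If we *glue* vectors on the parts into one vector, its number of wavelets is at most the total over the parts plus $(q-1)m$.

### 2.2 Synopses under convex losses

Give each point a closed convex *loss* $\ell_i:\mathbb R\to[0,\infty]$ that has minimum value $0$ and is infinite outside a bounded interval. Put

$$e_z(X)=\sum_{i\in z}\ell_i(X[i]),\qquad I(D,e)=\Big\{v:\sum_{i\in D}\ell_i(v)\le e\Big\}.$$

The set $I(D,e)$ is a compact interval or is empty. We assume an *oracle* that evaluates any $\ell_i$, and that returns $I(D,e)$ when $D$ is a node or the difference of two nested nodes.

**Problem 2** *Given the losses, an integer $1\le B\le N$, and $E>0$, do one of the following: find $\mathbf R$ with at most $(1+\varepsilon)B$ terms and total loss at most $(1+\varepsilon)E$, or correctly report that no vector has at most $B$ terms and total loss at most $E$.*

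**Definition 2** *A* box *at $z$ is a triple $(J,k,e)$, where $J$ is a nonempty compact interval and $(k,e)$ is called the* label. *The box is* sound *if for every $v\in J$ some $X$ on $z$ has $\mu_z(X)=v$, $k_z(X)\le k$ and $e_z(X)\le e$. To* realize *the box at $v$ is to compute such an $X$.*

Take one box $(J_c,k_c,e_c)$ at each child of $z$, and a set $S\subseteq\{1,\dots,q-1\}$. Their *$S$-join* has label $(|S|+\sum k_c,\ \sum e_c)$ and interval

$$\Big\{\tfrac1q\sum_cv_c\ :\ v_c\in J_c,\ \ \sum_c\sigma_j(c)v_c=0\ \text{ for all }j\notin S\Big\}.$$

By (1), a nonempty join of sound boxes is sound. It is computed by a linear program of constant size, and it is realized by realizing its inputs and gluing. The join is *full* if $S=\{1,\dots,q-1\}$. "Hull" will always mean convex hull.

### 2.3 Motivation and earlier work

In databases, $\pi[i]$ is the frequency with which point $i$ is queried [8]. Some points are never queried, and missing samples of a signal or image also have importance zero. The ratio $\max\pi/\min\pi$ is therefore often infinite.

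Dynamic programs for restricted synopses appear in [2, 3, 8]. Matias and Urieli [7] handle importances in linear time by changing the basis to one that depends on $\pi$. For unrestricted coefficients in the Haar basis, the closest work is that of Guha and Harb [4], who also raise the question of running times that do not depend on the numerical values. Their scheme uses no extra terms, so it is not subsumed by ours. Pang et al. [9] give linear time $\log N$-approximations for the dual problem. Related dynamic programs for quadratic optimization with indicator variables on graphs of bounded treewidth have running times that depend on conditioning [1].

We borrow two standard tools: the Shapley–Folkman argument [11] and heavy paths [10]. Lemma 1(b) below is a dyadic relative of the Stromquist–Woodall theorem [12].

## 3 Near-Linear Time Algorithms

We first solve Problem 2. Multiply the losses by $B/E$, so that $E=B$, and put $\gamma=1/\lceil3(q+5)/\varepsilon\rceil$. Logarithms are to base 2.

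### 3.1 Mixing two synopses

**Lemma 1**

*(a) Let $z_1,\dots,z_m$ be disjoint nodes and let $a_1,\dots,a_m$ be real. Let $X_j$ and $Y_j$ be vectors on $z_j$, each with at most $\delta$ wavelets. Suppose that each of the families $(X_j)$ and $(Y_j)$ has at most $k$ wavelets and loss at most $e$ in total. Then every $v$ between $\sum a_j\mu(X_j)$ and $\sum a_j\mu(Y_j)$ equals $\sum a_j\mu(V_j)$ for a family $(V_j)$ with at most $k+3\delta$ wavelets and loss at most $e$.*

*(b) Let $X$ and $Y$ be vectors on a node $u$ of height $h$, each with at most $k$ wavelets and loss at most $e$. Then every $v$ between their means is the mean of a vector with at most $k+3(q-1)h$ wavelets and loss at most $e$. This vector can be found in time $O(|u|)$.*

**Proof.** (a) Let $(k_j,e_j)$ and $(k'_j,e'_j)$ be the numbers of wavelets and the losses of $X_j$ and $Y_j$. Consider the $\theta\in[0,1]^m$ that satisfy

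$$\sum_ja_j\big((1-\theta_j)\mu(X_j)+\theta_j\mu(Y_j)\big)=v,$$
$$\sum_j\big((1-\theta_j)k_j+\theta_jk_j'\big)\le k,\qquad \sum_j\big((1-\theta_j)e_j+\theta_je_j'\big)\le e. \tag{2}$$

There is a solution with all $\theta_j$ equal. Hence there is a vertex solution, and it has at most three fractional coordinates.

Set $V_j=(1-\theta_j)X_j+\theta_jY_j$. Convexity bounds the total loss by $e$. If $\theta_j$ is fractional, $V_j$ has at most $k_j+k_j'\le(1-\theta_j)k_j+\theta_jk_j'+\delta$ wavelets. This proves (a). The argument works equally well with upper bounds in place of $k_j,e_j,k_j',e_j'$, provided that they satisfy the hypotheses.

(b) Maintain a partition of $u$ into nodes $z_j$, and a solution of (2) for the restrictions of $X$ and $Y$, with $a_j=|z_j|/|u|$ and at most three fractional coordinates. Start with the partition $\{u\}$.

In each round, split every fractional node and give its children the same value of $\theta$. The system (2) remains satisfied. Then move to a vertex in these at most $3q$ new variables, holding the others fixed.

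After at most $h$ rounds only leaves are fractional, and leaves support no wavelets. Glue the resulting vectors $V_j$. There were at most $3h$ splits. The statistics of all restrictions are computed in one pass over the subtree. ∎

Part (b) handles solutions that are large enough to absorb $O(h)$ extra terms. The main difficulty lies with the smaller ones.

### 3.2 Solutions of small cost

Fix a node $u$ of height $h\ge1$, and set

$$K=K_h=4qh^3/\gamma,\qquad \eta=\gamma/h,\qquad s=\lceil5q\log(2K)/\gamma\rceil .$$

In this subsection, "poly" means $(h/\gamma)^{O(1)}$. A vector is stored as its mean and a list of its nonzero coefficients.

**Lemma 2** *There is a bound $Q_h=2^{O(\gamma^{-2}\log^3(h/\gamma))}$ for which the following holds. In time $|u|\cdot\mathrm{poly}+Q_h^{O(1)}$ we can compute at most $Q_h$ sound boxes at $u$, each realizable in poly time. For every nonconstant $X$ on $u$ with $k_u(X)+e_u(X)\le K$, one of these boxes $(J,k,e)$ satisfies*

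$$\mu_u(X)\in J,\qquad k\le(1+\gamma)k_u(X),\qquad e\le e_u(X)+q\gamma\,k_u(X).$$

The rest of the subsection proves this lemma. We only use labels $(k,e)$ in which $k$ is an integer and $e$ is a positive multiple of $\eta$, both at most $2K$. There are poly many such labels.

**Calm and Rough Nodes.** A node $z\subseteq u$ is *calm* if $I(z,\eta)\neq\emptyset$, and *rough* otherwise. Leaves are calm, and so are the descendants of a calm node.

If $z$ is rough, every $X$ has $k_z(X)\ge1$ or $e_z(X)>\eta$. So if some $X$ has $k_u(X)+e_u(X)\le K$, each level contains at most $K/\eta$ rough nodes. If there are more than $hK/\eta$ rough nodes in all, we return no boxes. Otherwise the *skeleton*, which consists of $u$, the rough nodes and their children, has poly size.

At each calm node $z$ we compute at most one *calm box* per label $(k,e)$, working upward from the leaves. Its interval is the hull of all joins of the children's calm boxes that have this label, together with $I(z,e)$ if $k=0$.

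This box is sound. Realize and store its two endpoints, and choose $c\in I(z,\eta)$. Every point of the interval lies between $c$ and an endpoint. A convex combination of the constant $c$ with the corresponding stored vector has no new wavelets, and its loss is at most $\max(e,\eta)=e$. All calm boxes take time $|u|\cdot\mathrm{poly}$.

**The Rules.** We build boxes at the skeleton nodes from the bottom up. Each box has a *rank*, which measures the length of its description. Let $r^*=Cs^2$, for a sufficiently large constant $C$. At a node $z$ we apply the following rules in all possible ways. We discard any output that has an empty interval, a label out of range, or rank above $r^*$. All rules except the first apply only at rough nodes.

- **Base.** Take a calm box at $z$, or a box $(I(z,e),0,e)$. The rank is 1.

- **Join.** Take any join of boxes at the children. The rank is 1 plus the sum of their ranks.

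- **Run.** Choose a box $(J,k,e)$ at a proper descendant $y$ in the skeleton, and a positive multiple $e'$ of $\eta$. Output $(J\cap I(z\setminus y,e'),\,k,\,e+e')$. The rank is 1 plus the rank of the chosen box.

- **Anchor.** Choose a *proper* subset $S$ of $\{1,\dots,q-1\}$, a child $z_{c^*}$, a label $(k_0,e_0)$, and a box $(J_c,k_c,e_c)$ at each other child. The interval is the hull of the $S$-joins obtained as the box at $z_{c^*}$ ranges over *all* boxes with label $(k_0,e_0)$. The label is $(q-1+k_0+\sum_{c\ne c^*}k_c,\ e_0+\sum_{c\ne c^*}e_c)$. The rank is 1 plus the ranks of the $q-1$ chosen boxes.

- **Pool.** Choose a subtree $P$ of rough nodes, rooted at $z$, with at most $s+1$ leaves. Let $F$ be the set of children of nodes of $P$ that are not in $P$. These nodes partition $z$. Put $a_y=|y|/|z|$.

  Choose $F_1\subseteq F$ with $|F_1|\le s+1$, and a box $(J_y,k_y,e_y)$ at each $y\in F_1$. Choose also an integer $0\le\delta\le2K$ and a label $(k_0,e_0)$.

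  Consider *all* selections of one box at each $y\in F\setminus F_1$ in which every first label coordinate is at most $\delta$ and the labels sum to $(k_0,e_0)$. Let $H$ be the hull of the intervals $\sum_{y\in F\setminus F_1} a_yJ_y$ over these selections. If $F=F_1$, use $H=\{0\}$ and $(k_0,e_0)=(0,0)$. Output

  $$\Big(H+\sum_{y\in F_1}a_yJ_y,\ \ (q-1)|P|+3\delta+k_0+\sum_{y\in F_1}k_y,\ \ e_0+\sum_{y\in F_1}e_y\Big).$$

  The rank is $s$ plus the ranks of the boxes chosen at $F_1$.

Boxes that enter only through a hull do not contribute to the rank. This is what keeps ranks bounded.

**Lemma 3** *The rules produce at most $Q_h$ boxes, in time $Q_h^{O(1)}$. Each box is sound and can be realized in poly time.*

**Proof.** Base and Join are sound. For Run, extend a vector on $y$ with mean $v$ by the constant $v$ on $z\setminus y$. This creates no wavelets. Pool is sound by Lemma 1(a), applied to selections that attain the endpoints of $H$, followed by gluing over $P$.

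For Anchor, let $(v_c)$ and $(v_c')$ be tuples of child means that attain the two endpoints of the hull. Let $G=\sum_{c\ne c^*}J_c$, an interval whose length is the sum of the lengths of these $J_c$. Choose $j\notin S$. Both tuples satisfy equation (1) for $j$, so

$$|v_{c^*}-v'_{c^*}|=\Big|\sum_{c\ne c^*}\sigma_j(c)(v_c-v_c')\Big|\le\mathrm{length}(G).$$

The intervals $(v_{c^*}+G)/q$ and $(v'_{c^*}+G)/q$ therefore intersect. Their union is an interval that contains both endpoints of the hull, and hence the whole hull. Every point of the union is attained within the stated label, because that label pays for all $q-1$ wavelets at $z$.

A box of rank $r$ is specified by $O(r)$ choices, each among poly many options. In particular, the tree $P$ is specified by its leaves. So there are at most $\mathrm{poly}^{O(s^2)}\le Q_h$ boxes. An Anchor hull is computed by scanning the boxes at one child. A Pool hull is computed by a knapsack recurrence over the labels, run once for each endpoint.

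When an Anchor or Pool box is created, we realize and store the vectors used above for the endpoints of its hull. A later realization then recurses only into boxes that count toward the rank. It makes at most $r^*$ rule applications, each in poly time. ∎

**Coverage.** Fix $X$ as in Lemma 2, and write $\kappa_z=k_z(X)$. Call $z$ *flat* if $X$ is constant on it.

For a maximal flat node $z$, let $\bar e_z$ be the least positive multiple of $\eta$ that is at least $e_z(X)$. For a node that is not flat, let $\bar e_z$ be the sum of $\bar e$ over its children. At most $h\kappa_u$ nodes are not flat, so there are at most $qh\kappa_u$ maximal flat nodes. Hence

$$\bar e_u\le e_u(X)+q\gamma\kappa_u\le2K. \tag{3}$$

A node is *terminal* if it is calm or flat, and *active* otherwise. Ancestors of active nodes are active. From now on we consider only $u$ and the children of active nodes. All of these lie in the skeleton and have $\bar e$ defined.

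A box *fits $z$ with excess $\lambda\ge0$* if its interval contains $\mu_z(X)$ and its label is $(\kappa_z+\lambda,\bar e_z)$. Every terminal node is fitted by a Base box with excess 0. This is clear for flat nodes. For calm nodes it follows by induction on height, taking $S$ to be the set of wavelets that $X$ uses at the node.

In the next lemma we ignore the limits on ranks and labels. They never decrease along the construction, so it is enough to check them on the final box.

**Lemma 4** *Let $p\subseteq z$. If a box of rank $r$ fits $p$ with excess $\lambda$, then a box of rank $r+O(\kappa_z-\kappa_p+1)$ fits $z$ with excess $\lambda$. In particular, a box of rank $O(\kappa_z+1)$ fits $z$ with excess 0.*

**Proof.** There are $m=\kappa_z-\kappa_p$ nonzero coefficients in $z$ outside the subtree of $p$. Consider the tree of nodes in $z$ whose subtrees contain $p$ or one of these coefficients. It has at most $m+1$ leaves.

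Mark each active node of this tree, other than $p$, that branches in the tree or carries a nonzero coefficient. At most $2m$ nodes are marked. An unmarked active node other than $p$ carries no coefficient and has exactly one child in the tree. Its other children are flat.

Use Join at each marked node, with the wavelets that $X$ uses there. Use one Run for each maximal chain of unmarked active nodes above or outside $p$, taking $e'$ to be the sum of $\bar e$ over the flat children beside the chain. Use the given box at $p$, and Base at the remaining terminal inputs. This takes $O(m+1)$ applications and adds no excess.

For the last assertion, take $p$ to be any terminal node in $z$. ∎

Put $\beta=5q/s$ and $\Phi(\kappa)=\kappa\log(2\kappa)$, with $\Phi(0)=0$. By the choice of $s$, we have $\beta\Phi(\kappa)\le\gamma\kappa$ for all integers $0\le\kappa\le K$.

**Lemma 5** *Every node $z$ under consideration is fitted by a computed box with excess at most $\beta\Phi(\kappa_z)$.*

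**Proof.** We use induction on height. Call a node *tiny* if $\kappa\le s$. An active node is a *fork* if at least two of its children are not tiny. An active node is *open* if it is a fork or if $X$ uses all $q-1$ wavelets at it. Otherwise it is *closed*. At a closed node, all children are tiny except possibly one with the largest $\kappa$.

*Step 1: the heavy path.* Starting at $z$, move repeatedly to a child with the largest $\kappa$, until a terminal node is reached. For $p$ on this path, put $f(p)=\kappa_z-\kappa_p$. If $f<s^2$ at the terminal node, Lemma 4 gives a box with excess 0 and rank $O(s^2)$, and we are done.

Otherwise, let $p_0$ be the last node on the path with $f(p_0)<s^2$, and let $p_1$ be its successor. Let $y$ be the first closed or terminal node on the path at or below $p_1$. Set $p=p_0$ if $p_0$ is open, and $p=p_1$ if $p_0$ is closed. In either case,

$$f(p)\le s^2+(q-1)(s+1).$$

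All path nodes from $p$ down to $y$, excluding $y$, are open. Put

$$W=f(y)\ge s^2,\qquad \delta_0=W/s\ge s.$$

*Step 2: the pool.* Let $P$ initially consist of the path nodes from $p$ down to $y$, excluding $y$. Repeatedly add to $P$ any open child of a node of $P$ that has $\kappa>\delta_0$. Define $F$ as in the Pool rule. If $p=y$, take $P=\emptyset$ and $F=\{y\}$. Let $F_1$ consist of $y$ and the nodes of $F$ with $\kappa>\delta_0$. Every node of $F_1$ is closed or terminal.

Exactly $W$ coefficients lie in $z$ outside the subtree of $y$. So at most $s$ disjoint nodes in $z\setminus y$ can have $\kappa>\delta_0$. It follows that $|F_1|\le s+1$ and that $P$ has at most $s+1$ leaves.

Also, $P$ contains at most $\delta_0$ forks. To see this, consider the tree of nodes in $z$ that are not tiny and are not proper descendants of $y$. Every fork of $P$ branches in this tree. At most one leaf of the tree meets $y$, and every other leaf contains more than $s$ of the $W$ coefficients. The tree therefore has at most $W/s$ branching nodes.

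*Step 3: boxes at $F$.* There are three cases for $x\in F$.

- If $x\in F_1$ is terminal, use Base.
- If $x\in F_1$ is closed, use Anchor, with $S$ the set of wavelets that $X$ uses at $x$. Let $c^*$ index a child with the largest $\kappa$, and take the label of the box that induction gives at that child. The other children are tiny, so Lemma 4 fits them with excess 0 and rank $O(s)$. The result has rank $O(s)$ and excess at most $\beta\Phi(\kappa_x)+q-1$.
- If $x\notin F_1$, use the box given by induction. Its first label coordinate is at most $(1+\gamma)\kappa_x\le2\delta_0$.

If $p\neq y$, apply Pool at $p$ with $\delta=\lfloor2\delta_0\rfloor$, taking $(k_0,e_0)$ to be the total label of the boxes at $F\setminus F_1$. Whether or not $p=y$, we now have a box of rank $O(s^2)$ that fits $p$. Lemma 4 extends it to a box that fits $z$ with the same excess and rank $O(s^2)$.

The boxes supplied by induction enter only through hulls. The constant in this rank bound is thus independent of $C$, and we fix $C$ to exceed it.

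*Step 4: the excess.* Pool pays for all $q-1$ wavelets at each node of $P$. This exceeds the number that $X$ uses only at forks. The excess is therefore at most $\beta\sum_{x\in F}\Phi(\kappa_x)$ plus

$$(q-1)\delta_0+(q-1)(s+1)+6\delta_0\ \le\ (3q+3)\delta_0\ \le\ \beta W .$$

Each $x\in F\setminus\{y\}$ lies in a child that was not chosen by the heavy path, so $\kappa_x\le\kappa_z/2$. These values $\kappa_x$ sum to at most $W$. Since $\kappa_z=\kappa_y+W$,

$$\sum_{x\in F}\Phi(\kappa_x)\le\kappa_y\log(2\kappa_z)+W\log\kappa_z=\Phi(\kappa_z)-W .$$

The total excess is at most $\beta\Phi(\kappa_z)\le\gamma\kappa_z$. By this bound and (3), all labels used are in range. ∎

Lemma 2 follows from Lemma 3, Lemma 5 with $z=u$, and (3).

### 3.3 General convex losses

**The Tables.** Put $\rho=\gamma/L$. Let $\Gamma$ consist of the numbers $(\rho/N)(1+\rho)^j$, for $j=0,1,\dots$, up to the first one that is at least $9N$. Then $|\Gamma|=(L/\gamma)^{O(1)}$.

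Working upward, we compute a table of boxes at every node $u$. If $u$ has height $h$, its table contains the following.

1. The nonempty boxes $(I(u,e),0,e)$ for $e\in\Gamma$.
2. If $h\ge1$, the boxes of Lemma 2.
3. If $h\ge1$, a box for each $(k,e)\in\Gamma^2$. Its interval is the hull of all full joins of boxes from the children's tables whose resulting label is coordinatewise at most $(k,e)$. Its label is $(k+3(q-1)h,\ e)$. We omit it if there is no such join.

Boxes of the third kind are sound by Lemma 1(b). For each of them we store vectors that realize the two endpoints of the hull within the label $(k,e)$. The box can then be realized in time $O(|u|)$.

Define

$$w_u(X)=k_u(X)+e_u(X)+|u|/N,\qquad \alpha_h=q\gamma+\sum_{j=1}^h\Big(\frac\gamma{j^2}+3\rho\Big).$$

For $h\le L$ we have $\alpha_h\le(q+5)\gamma\le\varepsilon/3$.

**Lemma 6** *Let $X$ be a vector on a node $u$ of height $h$, with $w=w_u(X)\le3N$. The table at $u$ contains a box $(J,k,e)$ with*

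$$\mu_u(X)\in J,\qquad k\le k_u(X)+\alpha_hw,\qquad e\le e_u(X)+\alpha_hw .$$

**Proof.** For $0\le t\le9N$, rounding $t$ up to $\Gamma$ adds at most $\rho\max(t,1/N)$. Since $w\ge1/N$, a box of the first kind works when $X$ is constant. This includes the case $h=0$. If $X$ is nonconstant and $k_u(X)+e_u(X)\le K_h$, Lemma 2 applies.

In the remaining case $w>K_h$. Apply induction to the children, whose values of $w$ sum to at most $w$. The full join of the resulting boxes contains $\mu_u(X)$, and its label is at most

$$\big(k_u(X)+q-1+\alpha_{h-1}w,\ \ e_u(X)+\alpha_{h-1}w\big).$$

Both coordinates are at most $3w\le 9N$. Rounding them up to $\Gamma$ adds at most $3\rho w$ to each. Finally,

$$(q-1)+3(q-1)h\le4qh=\gamma K_h/h^2\le\gamma w/h^2 .$$

So a box of the third kind works. ∎

**Putting Things Together.** Scan the table at the root for a box with $e\le(1+\varepsilon)B$ that satisfies one of two conditions:

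- $0\in J$ and $k\le(1+\varepsilon)B$. In this case, realize it at $0$.
- $k+1\le(1+\varepsilon)B$. In this case, realize it at any point of $J$.

Either output solves Problem 2. If there is no such box, report infeasibility. This report is correct: a vector with at most $B$ terms and loss at most $B$ has $w\le3B$, so Lemma 6 supplies a box satisfying the first condition if its mean is zero, and the second otherwise.

A node of height $h$ takes time $(|u|+Q_h^{O(1)})(L/\gamma)^{O(1)}$, including the joins and the stored vectors. There are $Nq^{-h}$ such nodes. Moreover,

$$\max_{h\ge1}\ q^{-h}Q_h^{O(1)}=2^{O(\gamma^{-2}\log^3(1/\gamma))}.$$

For $h\le\gamma^{-3}$ this bound is immediate. For larger $h$ we have $\log Q_h=O(h^{2/3}\log^3h)$, and the factor $q^{-h}$ dominates. Summing over the levels proves the following.

**Theorem 1** *For the convex losses of Section 2.2, Problem 2 can be solved deterministically in time $T(N,\varepsilon)$, counting each oracle call as one step.*

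### 3.4 Weighted squared error

To apply Theorem 1 to Problem 1, we must bound the values of a solution and search for $E$. The next lemma serves both purposes.

**Lemma 7** *There is a constant $c=c(d)$ with the following properties. Let $\Lambda$ be a set of Haar vectors, let $\Omega$ be a set of points, and let $A\in\mathbb R^\Omega$.*

*(a) If some vector in the span of $\Lambda$ agrees with $A$ on $\Omega$, then some such vector has all entries at most $N^c\|A\|_\infty$ in magnitude.*

*(b) If $A$ is integral and some vector in the span differs from $A$ by less than $N^{-c}$ at every point of $\Omega$, then some vector in the span agrees with $A$ on $\Omega$.*

**Proof.** Treat the node means as unknowns. They satisfy $q\mu_z=\sum_j\mu_{z_j}$ and the equations (1) for the wavelets outside $\Lambda$. If the constant vector is not in $\Lambda$, they also satisfy $\mu_{\rm root}=0$.

We eliminate unknowns from the leaves upward. A leaf is *pinned* if it belongs to $\Omega$, and *free* otherwise. At an internal node $z$, eliminate the means of the free children from the local equations. What remains is a set of homogeneous linear *tests* on the means of the pinned children, and at most one formula for $\mu_z$ in terms of those means. Call $z$ pinned if there is such a formula, and free otherwise. If the root is pinned and $\mu_{\rm root}=0$ is required, this is one more test. The vector $A$ extends to a vector in the span exactly when all tests vanish.

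Only finitely many local systems occur for a given $d$. Hence there is an integer $\Delta=\Delta(d)$ such that each local test or formula has coefficients in $\Delta^{-1}\mathbb Z$ with absolute sum at most $\Delta$. After substitution, every test and every pinned mean is a linear form in the values on $\Omega$, with coefficients in $\Delta^{-L}\mathbb Z$ and absolute sum at most $\Delta^L$. Choose $c$ so that $N^c\ge\Delta^{2L}$.

In (b), each test vanishes on the approximating vector. Its value on $A$ is therefore a multiple of $\Delta^{-L}$ with magnitude less than $\Delta^{-L}$, so it is zero.

In (a), pinned means are at most $\Delta^L\|A\|_\infty$ in magnitude. Give the root mean zero if it is free, and solve the local systems downward. If $\Delta$ was chosen large enough, each level increases the bound by a factor of at most $\Delta$. ∎

**Theorem 2** *Let $\mathbf A$ and $\pi\ge0$ have integer entries of magnitude at most $U\ge2$, let $1\le B\le N$, and let $0<\varepsilon\le1$. In time $T(N,\varepsilon)\log\log(NU)$ we can deterministically find $\mathbf R$ with at most $(1+\varepsilon)B$ Haar terms and*

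$$\mathrm{err}_\pi(\mathbf R)\le(1+\varepsilon)\,\mathrm{OPT}_B .$$

**Proof.** Let $\Omega=\{i:\pi[i]>0\}$. The zero vector shows that $\mathrm{OPT}_B\le NU^3$. An optimal vector is therefore at most $2NU^2$ in magnitude on $\Omega$. By Lemma 7(a), some optimal vector has all its entries in $[-Z,Z]$, where $Z=2N^{c+1}U^2$. We make every loss infinite outside this interval.

First apply Theorem 1 with losses that are zero on $[-Z,Z]$ outside $\Omega$, and that force $\mathbf R[i]=\mathbf A[i]$ on $\Omega$. The oracle intersects the constraints of $O(L)$ nodes, which takes time $O(L)$ after linear preprocessing. If this call succeeds, its output has error zero. Otherwise $\mathrm{OPT}_B>0$, and Lemma 7(b) gives $\mathrm{OPT}_B\ge N^{-2c}$.

Now use the losses $\pi[i](v-\mathbf A[i])^2$ on $[-Z,Z]$. Precompute the sums of $\pi$, $\pi\mathbf A$ and $\pi\mathbf A^2$ over every node. An oracle call then amounts to solving one quadratic inequality.

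Apply Theorem 1 with accuracy $\varepsilon/3$, and use binary search over the values $E_j=N^{-2c}(1+\varepsilon/3)^j$, up to the first one that is at least $NU^3$. Every call with $E_j\ge\mathrm{OPT}_B$ succeeds. After $O(\log(\log(NU)/\varepsilon))$ calls we find a successful $j$ for which either $j=0$ or the call at $j-1$ failed. Then $E_j\le(1+\varepsilon/3)\mathrm{OPT}_B$. The output has error at most $(1+\varepsilon/3)^2\mathrm{OPT}_B\le(1+\varepsilon)\mathrm{OPT}_B$. ∎

## 4 Extensions

### 4.1 The dual problem

**Problem 3** *For each point $i$ we are given a set $J_i$ that is either a nonempty compact interval or all of $\mathbb R$. Find $\mathbf R$ with the fewest Haar terms such that $\mathbf R[i]\in J_i$ for all $i$.*

This includes bounds on the maximum absolute, relative or weighted error. It also includes the sparsest Haar interpolation of a signal or image with missing samples.

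**Theorem 3** *In time $T(N,\varepsilon)$ we can deterministically find a feasible solution of Problem 3 with at most $1+\varepsilon$ times the minimum number of terms.*

**Proof.** Let $B^*$ be the minimum. The case $B^*=0$ can be checked directly. By Lemma 7(a), we may intersect every $J_i$ with $[-Z,Z]$, where $Z$ is $N^c$ times the largest magnitude of a finite endpoint. Let $\ell_i$ be zero on the resulting interval and infinite elsewhere. As above, an oracle call takes time $O(L)$.

Every vector of finite loss is feasible, and Theorem 1 succeeds for every $B\ge B^*$. Binary search over $1\le B\le N$ therefore finds a successful $B\le B^*$ in $O(L)$ calls. ∎

### 4.2 The need for extra terms

The following statement concerns Turing machines, with inputs written in binary.

**Proposition 1** *For $d=1$ and $\pi\in\{0,1\}^N$, it is NP-hard to decide whether $\mathrm{OPT}_B=0$. Under the Exponential Time Hypothesis, the guarantee of Theorem 2 or of Theorem 3 cannot be achieved in time $2^{o(1/\varepsilon)}$ times a polynomial in the input length.*

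**Proof.** Start with a Subset Sum instance with items $x_1,\dots,x_r$ and target $x$. Pad it with zeros so that $r$ is a power of 2, and take an integer $D>x+2\sum x_j$. Let $a_1,\dots,a_n$, with $n=2r$, be the numbers $x_j+5^jD$ and $5^jD$. Put $t=x+D\sum_j5^j$. Comparing digits in base 5 shows that the instance is solvable exactly when

$$\sum_j t_ja_j=t\quad\text{for some }t_1,\dots,t_n\in\{0,1,2\}. \tag{4}$$

Let $M=8(2n)!\,(t+\sum a_j)$. Put $b_j=M^j$ for $j<n$, and $b_n=-t-\sum_{j<n}b_j$. The signal has $n$ blocks of four points. Block $j$ has importances $(1,0,1,0)$ and values $(b_j,0,b_j+2a_j,0)$. Set $B=2n-1$.

Each of the three wavelets in block $j$, together with a constant, can fit the two important values. The resulting block means are $b_j$, $b_j+a_j$ and $b_j+2a_j$. A solution of (4) thus gives an exact fit of overall mean zero, with $n$ wavelets inside the blocks and at most $n-1$ above them.

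Conversely, suppose that an exact fit uses at most $2n-1$ Haar vectors. Some nonzero integer vector supported on the $2n$ important points is orthogonal to all of them. By Cramer's rule, we may take its entries to be at most $(2n)!$ in magnitude. Let $c_j,c_j'$ be its entries in block $j$, and put $g_j=c_j+c_j'$. Orthogonality to the fit gives

$$\sum_{j<n}(g_j-g_n)M^j+\Big(2\sum_jc_j'a_j-g_nt\Big)=0 .$$

The coefficient of each power of $M$, including the last bracket, has magnitude less than $M$. All of them must therefore vanish. So the $g_j$ have a common value $g$, and $2\sum c_j'a_j=gt$.

The fit is nonconstant on each block, so it uses a wavelet in each block. Orthogonality to that wavelet gives $c_j=c_j'$, or $c_j=0$, or $c_j'=0$. Hence $2c_j'=t_jg$ with $t_j\in\{0,1,2\}$. If $g=0$, all entries would vanish. Thus $g\ne0$, and (4) holds.

This proves NP-hardness. With $\varepsilon=1/(2n)$ we have $(1+\varepsilon)B<B+1$, so either guarantee decides the instance. Under the Exponential Time Hypothesis, Subset Sum with $r$ items cannot be solved in time $2^{o(r)}$ times a polynomial. This follows from the sparsification lemma [6] and the standard reduction from 3SAT. ∎

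An algorithm that uses at most $B$ terms and has any finite approximation ratio must return error zero whenever $\mathrm{OPT}_B=0$. No such algorithm runs in polynomial time unless P = NP.

## 5 Concluding Remarks

Once a small fraction of extra terms is allowed, nonuniform Haar approximation takes near-linear time whatever the structure of $\pi$. Our constants are large, and we have counted arithmetic operations rather than bit operations. Several questions remain.

**Problem 4** *Determine the best dependence on $\varepsilon$. Our exponent is $O(\varepsilon^{-2}\log^3(2/\varepsilon))$, while Proposition 1 rules out only $o(1/\varepsilon)$.*

**Problem 5** *For fixed $\varepsilon$, can one find in polynomial time a representation with $(1+\varepsilon)B$ terms and weighted squared error at most $\mathrm{OPT}_B$?*

Theorem 3 has this form for pointwise bounds. For sums of losses, our use of finitely many labels costs a factor $1+\varepsilon$ in the error.

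**Problem 6** *Extend Theorem 2 to Daubechies wavelets.*

For those bases a block communicates with its surroundings through several numbers. The Shapley–Folkman step tolerates this, but the proof of the Anchor rule relies on the mean being a single real number.
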